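# The exact worst-case error of matrix-shifted Krylov spaces for the symmetric generalized Lyapunov equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiten and Ringh suggested that the vectors $(A-\sigma I-\mu N)^{-1}B$ may give good search spaces for the generalized Lyapunov equation. We determine the limit of this idea, and of its extension to the $s\times s$ matrix shifts used in bilinear model reduction. Consider symmetric equations with negative definite $A$ whose fixed-point iteration has spectral radius at most $\gamma<1$. In the span of *all* solves with shifts of size $s$, the worst-case relative energy-norm error of the Galerkin approximation is exactly $1/T_s(1/\gamma)$, where $T_s$ is the Chebyshev polynomial. Thus an unlimited number of such solves guarantees no more than $s$ accelerated fixed-point steps. The value is approached, as the condition number of $A$ grows, by equations of order $(5s+1)2^s$ with one bilinear term and a rank-one right-hand side. This order is optimal within a factor five. The same value is the best guarantee for residual-based methods with any number of shifted solves per round, where $s$ is the sum of the shift sizes of the rounds.

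## 1 Introduction

We study search spaces for the *generalized Lyapunov equation*
$$
\mathscr L(X)+\Pi(X)+BB^T=0, \tag{1.1}
$$
where
$$
\mathscr L(X):=AX+XA^T,\qquad \Pi(X):=\sum_{i=1}^m N_iXN_i^T ,
$$
$A,N_i\in\mathbb R^{n\times n}$ and $0\ne B\in\mathbb R^{n\times r}$. Throughout, $A$ is stable and the spectral radius satisfies $\rho(\mathscr L^{-1}\Pi)<1$. If $m=r=1$ we write $N$ and $b$ for $N_1$ and $B$.

When $\Pi=0$, the columns of the matrices $(A-\sigma I)^{-1}B$ span the range of $X$, and the task of a rational Krylov method is to select a few good shifts. When $\Pi\neq0$, it is less clear which family to select from. Breiten and Ringh [7, Section 7] propose
$$
(A-\sigma I-\mu N)^{-1}B \tag{1.2}
$$
as a candidate, and leave its analysis open. The family (1.2) is the case $s=1$ of the generalized Sylvester equation
$$
AY+Y\hat A+\sum_{i=1}^m N_iY\hat N_i+C=0, \tag{1.3}
$$
with $s\times s$ matrices $\hat A,\hat N_i$ and $C=B\hat B$. We ask what accuracy can be guaranteed when the solutions of (1.3) are available for every choice of these matrices. The answer limits all shift selection strategies at once.

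### 1.1 Related work

Equation (1.3) is the main step of the bilinear iterative rational Krylov algorithm (BIRKA) of Benner and Breiten [4]. Flagg and Gugercin [11] show that its solutions give interpolation of the Volterra series, see also [1]. Scalar shifts as in (1.2), applied to a residual, occur in the alternating linear scheme (ALS) of Kressner and Sirković [16]. Breiten and Ringh [7] identify ALS with BIRKA of order one for symmetric equations, and introduce a residual-based rational Krylov method. For $\Pi=0$ they prove that shifted solves with Galerkin residuals generate the same spaces as shifted solves with $B$.

A second group of methods starts from the splitting into $\mathscr L$ and $\Pi$. It includes fixed-point iterations [9, 20], their recent compensated version [8], preconditioned Krylov solvers [5, 9], and projection spaces built from the terms of the Neumann series [3, 15]. Chebyshev acceleration of a splitting is classical [13], and our upper bound is that argument. The Chebyshev bound is known to be sharp for conjugate gradients [14], and sharp in order for methods using matrix-vector products [17]. Those results do not apply to (1.3), since a single solve contains products with arbitrarily many factors $N_i$, and we allow infinitely many solves. We are not aware of an earlier lower bound for the span of these solves.

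The obstruction we use comes from polynomial identities of matrix algebras [2, 10]. By the Cayley–Hamilton theorem, an expression that alternates in $s+1$ functions of one $s\times s$ matrix vanishes. This identity is standard, as is the technique of testing identities on a diagonal matrix and matrix units [10]. Exterior algebras were used for matrix identities by Rosset [19]. Our task is to realize such an identity with *symmetric* coefficients, so that it holds to all orders in $N$, and to do so without loss in the Chebyshev constant. Our lower bound on $n$ uses the Hankel rank method, cf. Nisan [18]. Related exponential rank bounds for multiples of products of linear forms are given in [12].

### 1.2 Outline and summary of contributions

Section 2 defines the span $\mathcal S_s$ of all solves of size $s$ and proves the upper bound. Section 3 contains the main result, Theorem 3.5. It states that the supremum of the relative energy-norm error in $\mathcal S_s$, over symmetric equations with $\rho(\mathscr L^{-1}\Pi)\le\gamma$, is $1/T_s(1/\gamma)$. The condition number of $A$ is not restricted. For $s=1$ the value is $\gamma$, which is already guaranteed with $\mu=0$. Hence the second parameter in (1.2) gives no gain in the worst case.

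In Section 4 we extend the result to methods that update the right-hand side from a residual, including those studied in [7]. In Section 5 we show that no equation of order below $(s+1)2^s$ comes close to the worst case. Section 6 gives two examples in closed form, one of order four and one with $A=-I/2$, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Symmetric equations and Galerkin errors

We call (1.1) *symmetric* if $A=A^T\prec0$ and $N_i=N_i^T$ for all $i$. Put
$$
\mathcal G:=-\mathscr L^{-1}\Pi,\qquad \mathcal M:=-\mathscr L-\Pi=-\mathscr L(I-\mathcal G),
$$
and recall that $-\mathscr L^{-1}(Z)=\int_0^\infty e^{At}Ze^{A^Tt}\,dt$. For a symmetric equation, $\mathcal G$ is self-adjoint in the inner product defined by $-\mathscr L$. Hence $\mathcal M$ is positive definite and defines the *energy* inner product $\langle Z,Z'\rangle_{\mathcal M}:=\operatorname{trace}(Z^T\mathcal M(Z'))$. The operator $\mathcal G$ is self-adjoint in this inner product too.

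**Definition 2.1 (The error of a subspace).** A matrix $Z$ is *supported on* a subspace $\mathcal V\subseteq\mathbb R^n$ if the ranges of $Z$ and $Z^T$ lie in $\mathcal V$. For a symmetric equation we set
$$
\operatorname{err}(\mathcal V):=\min\big\{\|X-Z\|_{\mathcal M}/\|X\|_{\mathcal M}:\ Z\text{ is supported on }\mathcal V\big\}.
$$

The minimizer is the Galerkin approximation in $\mathcal V$. One vector orthogonal to $\mathcal V$ suffices for a lower bound.

**Lemma 2.2.** *Consider a symmetric equation with $r=1$. Let $0\neq c\perp\mathcal V$ and $X_c:=\mathcal M^{-1}(cc^T)$. Then*
$$
\operatorname{err}(\mathcal V)\ge\frac{c^TXc}{\sqrt{(b^TXb)(c^TX_cc)}} . \tag{2.1}
$$

*Proof.* If $Z$ is supported on $\mathcal V$, then $\langle X_c,X-Z\rangle_{\mathcal M}=c^T(X-Z)c=c^TXc$. Moreover, $\|X\|_{\mathcal M}^2=b^TXb$ and $\|X_c\|_{\mathcal M}^2=c^TX_cc$. Apply the Cauchy–Schwarz inequality. ∎

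### 2.2 Matrix shifts

Symmetry is not assumed in this subsection unless stated.

**Definition 2.3 (The matrix-shifted Krylov space).** A *shift of size $s$* is a tuple $(\hat A,\hat N_1,\dots,\hat N_m)$ of complex $s\times s$ matrices. It is *admissible* if (1.3) is uniquely solvable for every $C$. Given a subspace $\mathcal U\subseteq\mathbb R^n$, consider the solutions $Y$ of (1.3) for all admissible shifts of size $s$ and all $C$ with columns in $\mathcal U+\mathrm i\,\mathcal U$. The real and imaginary parts of their columns span the space $\mathcal S_s(\mathcal U)$. We write $\mathcal S_s:=\mathcal S_s(\operatorname{Range}B)$ and $\mathcal S_0:=\{0\}$.

For a subspace $\mathcal V$ we put
$$
\mathcal V^+:=\operatorname{Range}B+\mathcal V+A\mathcal V+\sum_{i=1}^mN_i\mathcal V .
$$
If $Z$ is supported on $\mathcal V$, then its residual $\mathscr L(Z)+\Pi(Z)+BB^T$ is supported on $\mathcal V^+$.

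**Lemma 2.4 (Shift sizes add).** *For $s\ge0$ and $t\ge1$ we have $\mathcal S_s+\mathcal S_t(\mathcal S_s^+)\subseteq\mathcal S_{s+t}$.*

*Proof.* The case $s=0$ is trivial. Let $Y$ solve (1.3) with a shift $(\hat A,\hat N_i)$ of size $s$ and $C=B\hat B$. The set of these solutions is closed under conjugation, so their columns span the complexification of $\mathcal S_s$. Also, (1.3) expresses $AY$ through $Y$, $N_iY$ and $B$. By linearity, $\mathcal S_t(\mathcal S_s^+)$ is therefore generated by the solutions $Y'$ that belong to a shift $(\hat A',\hat N_i')$ of size $t$ and a right-hand side of the form $B\hat B'+YC_0+\sum_iN_iYC_i$.

The matrix $[Y\ \ Y']$ solves (1.3) with the right-hand side $B[\hat B\ \ \hat B']$ and the shift
$$
\begin{pmatrix}\hat A&C_0\\0&\hat A'\end{pmatrix},\qquad
\begin{pmatrix}\hat N_i&C_i\\0&\hat N_i'\end{pmatrix}.
$$
The associated operator is block triangular with invertible diagonal blocks, so this shift is admissible. ∎

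Let $R(z):=(zI-A)^{-1}$, and let $\mathcal F_k$ be the span of the vectors
$$
R(z_j)N_{i_j}R(z_{j-1})\cdots N_{i_1}R(z_0)b,\qquad 0\le j<k,\quad z_0,\dots,z_j>0,\quad b\in\operatorname{Range}B .
$$
Equivalently, $\mathcal F_0=\{0\}$, and $\mathcal F_{k+1}$ is the smallest $A$-invariant subspace containing $\operatorname{Range}B+\sum_iN_i\mathcal F_k$.

**Proposition 2.5 (The upper bound).** *We have $\mathcal F_s\subseteq\mathcal S_s$. If the equation is symmetric and $\rho(\mathcal G)\le\gamma$, where $0<\gamma<1$, then*
$$
\operatorname{err}(\mathcal S_s)\le\operatorname{err}(\mathcal F_s)\le 1/T_s(1/\gamma).
$$

*Proof.* Shifts with $\hat A=-z$ and $\hat N_i=0$ show that $\mathcal F_{k+1}\subseteq\mathcal S_1(\mathcal F_k^+)$. The inclusion follows from Lemma 2.4 by induction.

The fixed-point iterates $\hat X_0=0$, $\hat X_{k+1}=-\mathscr L^{-1}(\Pi(\hat X_k)+BB^T)$ satisfy $X-\hat X_k=\mathcal G^k(X)$, and $\hat X_k$ is supported on $\mathcal F_k$. Let $p(t)=\sum_kp_kt^k:=T_s(t/\gamma)/T_s(1/\gamma)$. Since $p(1)=1$, we have $X-\sum_kp_k\hat X_k=p(\mathcal G)(X)$. The operator $\mathcal G$ is self-adjoint with spectrum in $[-\gamma,\gamma]$, and $|p|\le1/T_s(1/\gamma)$ on that interval. ∎

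We will verify orthogonality to $\mathcal S_s$ through the series expansion of $Y$, cf. [11, Lemma 3.1].

**Lemma 2.6 (A test for orthogonality).** *Let $m=r=1$ and $c\in\mathbb R^n$. Suppose that*
$$
c^TR(z_k)NR(z_{k-1})\cdots NR(z_0)b=0 \tag{2.2}
$$
*whenever $k\ge0$ and the positive numbers $z_0,\dots,z_k$ take at most $s$ distinct values. Then $c\perp\mathcal S_s$.*

*Proof.* The row $c^TY$ is a rational function of the entries of $\hat A$, $\hat N$ and $\hat B$. It therefore suffices to show that it vanishes for real data with $(\hat A,\hat N)$ near $(-\operatorname{diag}(1,\dots,s),0)$. After a similarity transformation of the shift, we may assume that $\hat A=-\operatorname{diag}(\zeta_1,\dots,\zeta_s)$ with $\zeta_j>0$. The columns of $Y$ then satisfy
$$
y_j=R(\zeta_j)\Big(b\hat B_j+\sum_l\hat N_{lj}Ny_l\Big).
$$
Since $\hat N$ is small, repeated substitution gives a convergent series. Each term of the series for $c^Ty_j$ is a multiple of a product (2.2) with arguments in $\{\zeta_1,\dots,\zeta_s\}$. ∎

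## 3 A symmetric equation with a hidden direction

Fix $s\ge1$, put $d:=s+1$ and $[d]:=\{1,\dots,d\}$. We construct an equation in which a resolvent $R(z)$ acts as exterior multiplication by a vector $x(z)\in\mathbb R^d$. With only $s$ values of $z$, the degree $d$ cannot be reached.

Symmetry forces $N$ to contain transitions in the reverse direction as well, and these create terms that are not expressed through $x(z)$ alone. We cancel them exactly with auxiliary states. When the eigenvalues of $A$ are far apart, the auxiliary states have a negligible effect on (2.1) and on the spectral radius.

### 3.1 The construction

The first ingredient is a tridiagonal matrix that carries the Chebyshev constant.

**Lemma 3.1.** *Let $\ell\ge1$ and $0<\tau<1$. Put $w_0=w_\ell=1$ and $w_k=2$ for $0<k<\ell$. Let $\Omega_\ell(\tau)$ be the symmetric tridiagonal matrix, indexed by $0,\dots,\ell$, with zero diagonal and with entries*
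$$
\alpha_k:=\tau/\sqrt{w_{k-1}w_k}
$$
*in the positions $(k-1,k)$. Then $(\sqrt{w_k})_k$ is an eigenvector with eigenvalue $\tau$, and $M:=(I-\Omega_\ell(\tau))^{-1}$ satisfies*
$$
M_{00}=M_{\ell\ell}=T_\ell(1/\tau)\,M_{\ell0}>0 .
$$

*Proof.* The eigenvector is checked directly. It is positive and $\Omega_\ell(\tau)$ is nonnegative, so the spectral radius is $\tau$ and $M\succ0$. Let $g_k:=\sqrt{w_k}\,T_{\ell-k}(1/\tau)$. By the Chebyshev recurrence, $(I-\Omega_\ell(\tau))g$ vanishes in the positions $1,\dots,\ell$. Thus $g$ is proportional to column $0$ of $M$, and $M_{00}=T_\ell(1/\tau)M_{\ell0}$. The reflection $k\mapsto\ell-k$ gives $M_{00}=M_{\ell\ell}$. ∎

The second ingredient describes the auxiliary states. For a parameter $q>1$ and $i\in[d]$, let
$$
a_i:=q^i,\qquad \beta_i:=(2a_i)^{1/4},\qquad x_i(z):=\frac{\beta_i^2}{z+a_i},\qquad \xi(z):=\sum_{j=1}^dx_j(z).
$$
Let $D:=\operatorname{diag}(a_1,\dots,a_d)$, and let the columns of $Q\in\mathbb R^{d\times s}$ be an orthonormal basis of $\beta^\perp$. Put $D':=Q^TDQ$ and $p_i:=\beta_iQ^Te_i$.

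**Lemma 3.2.** *We have*
$$
K_{ij}(z):=p_i^T(zI+D')^{-1}p_j=\delta_{ij}x_i(z)-\frac{x_i(z)x_j(z)}{\xi(z)} . \tag{3.1}
$$
*Moreover, the functions $\eta_{ij}(t):=p_i^Te^{-D't}p_j$ tend to zero in $L^2(0,\infty)$ as $q\to\infty$.*

*Proof.* Both sides of (3.1) are rational, so we may take $z>0$. With $D_z:=zI+D$,
$$
Q(Q^TD_zQ)^{-1}Q^T=D_z^{-1}-\frac{D_z^{-1}\beta\beta^TD_z^{-1}}{\beta^TD_z^{-1}\beta}.
$$
Indeed, both sides map $\beta$ to $0$ and $D_zQ$ to $Q$, and $[\beta\ \ D_zQ]$ is nonsingular. Multiplying the entry $(i,j)$ by $\beta_i\beta_j$ gives (3.1).

The matrix $\eta(t)$ is positive semidefinite, so $|\eta_{ij}|\le\operatorname{trace}\eta$. The Laplace transform of $\operatorname{trace}\eta$ is
$$
h:=\operatorname{trace}K=2\sum_{i<j}x_ix_j/\xi .
$$
At a point $z=\mathrm i\omega$, all $x_i$ lie in one closed quadrant, and hence $|\xi|\ge\max_i|x_i|$. For $i<j$ this gives
$$
\int_{\mathbb R}\Big|\frac{x_ix_j}{\xi}\Big|^2d\omega\le\int_{\mathbb R}\min\Big\{\frac{2a_i}{\omega^2},\frac2{a_j}\Big\}\,d\omega=8\sqrt{a_i/a_j}\le\frac8{\sqrt q}.
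$$
Plancherel's theorem completes the proof. ∎

Let $\Lambda=\bigoplus_{k=0}^d\Lambda^k$ be the exterior algebra of $\mathbb R^d$, with its orthonormal basis $e_S$, $S\subseteq[d]$. Define $W_i\psi:=e_i\wedge\psi$ and $W(x):=\sum_ix_iW_i$. Then
$$
W_iW_j^T+W_j^TW_i=\delta_{ij}I,\qquad W_iW_i^TW_i=W_i , \tag{3.2}
$$
and $W_iW_i^T$ is the orthogonal projector onto $\mathcal E_i:=\operatorname{Span}\{e_S:i\in S\}$.

Let $\mathcal E:=\mathcal E_1\oplus\dots\oplus\mathcal E_d$ be the external orthogonal sum. Our state space is
$$
\mathcal E\oplus(\mathbb R^s\otimes\Lambda)\oplus(\mathbb R^s\otimes\Lambda),
$$
of dimension $n=d\,2^{d-1}+2s\,2^d=(5s+1)2^s$. On this space we set
$$
A:=-\operatorname{diag}\big(a_1I,\dots,a_dI,\ D'\otimes I,\ D'\otimes I\big). \tag{3.3}
$$
Two maps from $\Lambda$ into the state space are given by
$$
\begin{aligned}
H_1\psi&:=\Big((\beta_iW_i\psi)_{i=1}^d,\ \ \sum_ip_i\otimes W_i^T\psi,\ \ 0\Big),\\
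H_2\psi&:=\Big((\beta_iW_iW_i^T\psi)_{i=1}^d,\ \ 0,\ \ \sum_ip_i\otimes W_i\psi\Big).
\end{aligned}
$$
Fix $\tau\in(0,1)$ and take $\alpha_1,\dots,\alpha_s$ from $\Omega_s(\tau)$. Let $\Gamma$ act on $\Lambda^k$ as multiplication by $\nu_k\geq 0$, where
$$
\nu_0=\nu_d=0,\qquad \nu_k^2=\frac{\alpha_k}{\sqrt{k(d-k)}}\quad(1\le k\le s).
$$
With
$$
H:=[H_1\ \ H_2],\qquad J:=\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix},\qquad u:=\begin{pmatrix}e_\emptyset\\0\end{pmatrix},\qquad v:=\begin{pmatrix}0\\e_{[d]}\end{pmatrix},
$$
we finally define
$$
N:=HJH^T,\qquad b:=Hu,\qquad c:=Hv . \tag{3.4}
$$
The matrices $A$ and $N$ are symmetric, $A\prec0$ has condition number $q^s$, and $b,c\neq0$.

### 3.2 Orthogonality to all shifted solves

**Lemma 3.3.** *For the data (3.3)–(3.4) and every $q>1$, we have $c\perp\mathcal S_s$.*

*Proof.* We compute the blocks of $\Xi(z):=H^TR(z)H$ for $z>0$. By (3.1) and (3.2), with $x=x(z)\in\mathbb R^d$,
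$$
\begin{aligned}
H_2^TRH_1&=\sum_ix_iW_iW_i^TW_i=W(x),\\
H_1^TRH_1&=\sum_ix_iW_i^TW_i+\sum_{i,j}K_{ij}W_iW_j^T=hI+\xi^{-1}W(x)^TW(x),\\
H_2^TRH_2&=\sum_ix_iW_iW_i^T+\sum_{i,j}K_{ij}W_i^TW_j=hI+\xi^{-1}W(x)W(x)^T .
\end{aligned} \tag{3.5}
$$

Suppose that $z_0,\dots,z_k>0$ take at most $s$ values. Then $\mathcal X:=\operatorname{Span}\{x(z_0),\dots,x(z_k)\}$ has dimension less than $d$. The subalgebra $\Lambda(\mathcal X)\subseteq\Lambda$ generated by $\mathcal X$ contains the unit $e_\emptyset$ and has no component of degree $d$. It is invariant under $\Gamma$, under the multiplications $W(x(z_j))$, and under the contractions $W(x(z_j))^T$.

By (3.5), the space $\Lambda(\mathcal X)\oplus\Lambda(\mathcal X)$ is therefore invariant under $J$ and all $\Xi(z_j)$. It contains $u$ and is orthogonal to $v$. Consequently
$$
c^TR(z_k)N\cdots NR(z_0)b=v^T\,\Xi(z_k)J\cdots J\,\Xi(z_0)\,u=0,
$$
and Lemma 2.6 applies. ∎

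### 3.3 The exact worst-case error

It remains to determine the spectral radius and the quotient in (2.1).

**Lemma 3.4.** *Consider the data (3.3)–(3.4) with $s$ and $\tau$ fixed. As $q\to\infty$,*
$$
\rho(\mathscr L^{-1}\Pi)\to\tau,\qquad \frac{c^TXc}{\sqrt{(b^TXb)(c^TX_cc)}}\to\frac1{T_s(1/\tau)} .
$$

*Proof.* *Step 1: passing to the limit.* Define $\bar H:\Lambda\oplus\Lambda\to\mathcal E$ by
$$
\bar H(\psi,\chi):=(W_i\psi+W_iW_i^T\chi)_{i=1}^d .
$$
Let $E_i$ be the orthogonal projector of $\mathcal E$ onto its $i$th summand, and let $\mathcal P(Z):=\sum_iE_iZE_i$. These objects, like $J$, $u$ and $v$, do not depend on $q$. We have
$$
H^Te^{At}H=\sum_i\phi_i(t)\,\bar H^TE_i\bar H+\Delta(t),\qquad \phi_i(t):=\sqrt{2a_i}\,e^{-a_it}.
$$
The entries of $\Delta$ are linear combinations of the $\eta_{ij}$ with coefficients independent of $q$. Hence $\Delta\to0$ in $L^2$ by Lemma 3.2. Furthermore,
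$$
\int_0^\infty\phi_i\phi_j\,dt=\frac{2\sqrt{a_ia_j}}{a_i+a_j}\to\delta_{ij}.
$$
It follows that the operators
$$
\Phi_q(Z):=-H^T\mathscr L^{-1}(HZH^T)H=\int_0^\infty(H^Te^{At}H)\,Z\,(H^Te^{At}H)\,dt
$$
converge to $\Phi_\infty(Z):=\bar H^T\mathcal P(\bar HZ\bar H^T)\bar H$.

Put $\Psi_q(Z):=\Phi_q(JZJ)$ for $q\le\infty$. For finite $q$, the operators $\mathcal G$ and $\Psi_q$ are the two compositions of the maps
$$
Z\mapsto H^TZH\qquad\text{and}\qquad Z\mapsto-\mathscr L^{-1}(HJZJH^T).
$$
They therefore have the same spectral radius. In the same way, $\Psi_\infty$ has the spectral radius of
$$
\bar{\mathcal G}(Z):=\mathcal P(\bar NZ\bar N),\qquad \bar N:=\bar HJ\bar H^T .
$$
The operators $\Psi_q$ act on a fixed finite-dimensional space, so $\rho(\mathcal G)\to\rho(\bar{\mathcal G})$.

*Step 2: the limit operator.* For $j\in S$, let $(j,S)$ denote the vector $e_S$ in the $j$th summand of $\mathcal E$. These vectors form an orthonormal basis, and the definitions give
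$$
\bar N(j,S)=\nu_{|S|}\sum_{i\notin S}\pm\,(i,S\cup\{i\})+\nu_{|S|-1}\sum_{i\in S\setminus\{j\}}\pm\,(i,S\setminus\{j\}).
$$
The terms lie in different summands. Thus $\bar{\mathcal G}$ maps the projector onto $(j,S)$ to the diagonal matrix whose entries are the squares of these coefficients.

For $0\le k\le s$, let $I_k$ be the projector onto the span of all $(j,S)$ with $|S|=k+1$. Its rank is $n_k=d\binom sk$. When we sum over these $(j,S)$, a vector $(i,S')$ occurs $k+1$ times if $|S'|=k+2$, and $d-k$ times if $|S'|=k$. Hence
$$
\bar{\mathcal G}(I_k)=(k+1)\nu_{k+1}^2I_{k+1}+(d-k)\nu_k^2I_{k-1},
$$
where terms with an index outside $0,\dots,s$ are absent. Since $n_k/n_{k-1}=(d-k)/k$, the matrices $P_k:=I_k/\sqrt{n_k}$ satisfy
$$
\bar{\mathcal G}(P_k)=\alpha_{k+1}P_{k+1}+\alpha_kP_{k-1}.
$$
So $\bar{\mathcal G}$ acts on their span as $\Omega_s(\tau)$.

By Lemma 3.1, $Z_*:=\sum_k\sqrt{w_k}P_k\succ0$ satisfies $\bar{\mathcal G}(Z_*)=\tau Z_*$. The operator $\bar{\mathcal G}$ preserves the semidefinite order on Hermitian matrices. Therefore $-Z_*\preceq Z\preceq Z_*$ implies $-\tau^jZ_*\preceq\bar{\mathcal G}^j(Z)\preceq\tau^jZ_*$ for all $j$. Such matrices $Z$ span all complex matrices, so $\rho(\bar{\mathcal G})=\tau$. This proves the first limit.

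*Step 3: the quotient.* Let $y,y'\in\{u,v\}$. For large $q$ we have $\rho(\mathcal G)<1$, and the Neumann series for $\mathcal M^{-1}$ gives
$$
(Hy')^T\big[\mathcal M^{-1}(Hyy^TH^T)\big]Hy'=y'^T\big[(I-\Psi_q)^{-1}\Phi_q(yy^T)\big]y' .
$$
The right-hand side converges to the same expression with $q=\infty$. By the Neumann series again, that limit equals
$$
(\bar Hy')^T\big[(I-\bar{\mathcal G})^{-1}\mathcal P(\bar Hyy^T\bar H^T)\big]\bar Hy' .
$$
Now $\bar Hu=\sum_i(i,\{i\})$. Hence
$$
\mathcal P(\bar Huu^T\bar H^T)=\sqrt d\,P_0,\qquad (\bar Hu)^TP_k\bar Hu=\sqrt d\,\delta_{k0}.
$$
The same formulas hold for $\bar Hv=\sum_i(i,[d])$, with the index $s$ in place of $0$. With $M=(I-\Omega_s(\tau))^{-1}$ we obtain
$$
b^TXb\to dM_{00},\qquad c^TX_cc\to dM_{ss},\qquad c^TXc\to dM_{s0}.
$$
Lemma 3.1 gives the second limit. ∎

The lemmas combine into the main result.

**Theorem 3.5.** *Let $s\ge1$ and $0<\gamma<1$. Then*
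$$
\sup\ \operatorname{err}(\mathcal S_s)=\frac1{T_s(1/\gamma)},
$$
*where the supremum is over all symmetric equations (1.1) with $\rho(\mathscr L^{-1}\Pi)\le\gamma$. The supremum is unchanged if we require $m=r=1$ and $n=(5s+1)2^s$.*

*Proof.* The upper bound is Proposition 2.5. For the lower bound, take the data (3.3)–(3.4) with $\tau<\gamma$. By Lemma 3.4, the spectral radius is at most $\gamma$ for large $q$. Lemmas 2.2, 3.3 and 3.4 give
$$
\liminf_{q\to\infty}\operatorname{err}(\mathcal S_s)\ge1/T_s(1/\tau).
$$
Now let $\tau$ tend to $\gamma$. ∎

**Corollary 3.6.** *Let $0<\varepsilon<1$. We have $\operatorname{err}(\mathcal S_s)\le\varepsilon$ for all symmetric equations with $\rho(\mathscr L^{-1}\Pi)\le\gamma$ if and only if*
$$
s\ge\frac{\operatorname{arcosh}(1/\varepsilon)}{\operatorname{arcosh}(1/\gamma)} .
$$

**Remark 3.7 (Perturbations).** If $(A,B)$ is controllable, then $\mathcal S_1=\mathbb R^n$. Any example with a positive error in $\mathcal S_s$ is therefore non-generic. However, $Y$ depends smoothly on the data. After a perturbation of size $\delta$ of a fixed example, we still have $c^TY=O(\delta)$, uniformly over compact sets of admissible shifts and matrices $\hat B$.

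## 4 Consequences for residual-based iterations

### 4.1 Methods that work in rounds

A residual-based method changes the right-hand side of its shifted systems as it proceeds. By Lemma 2.4, this has no more effect than enlarging the shift.

**Definition 4.1 (Rounds).** Subspaces $\mathcal V_0=\{0\},\mathcal V_1,\dots,\mathcal V_k$ are *built in rounds of sizes* $s_1,\dots,s_k\geq 1$ if
$$
\mathcal V_j\subseteq\mathcal V_{j-1}+\mathcal S_{s_j}(\mathcal V_{j-1}^+),\qquad j=1,\dots,k .
$$

A round may contain any number of solves, and its shifts may be chosen with full knowledge of $X$. The following operations fit the definition.

- An outer step of ALS [7, Algorithm 1] is a round of size one, however many inner iterations it takes. Each inner iteration is a scalar-shifted solve with a right-hand side in the range of the current residual or its transpose.
- A step of the residual-based rational Krylov method [7, Algorithm 3] is a round of size one. This remains true if the step uses all singular vectors of the residual and all shifts. The starting space $\operatorname{Range}B\subseteq\mathcal F_1$ counts as the first round.
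- An exact fixed-point step is a round of size one. So is a step of the compensated iteration [8], in which $A$ is modified by a linear combination of $I$ and the $N_i$.
- The right projection spaces from all iterations of any number of BIRKA runs of order $s$ together form one round of size $s$.

**Theorem 4.2.** *Let $0<\gamma<1$ and $s=s_1+\dots+s_k$.*

1. *For every $\varepsilon>0$ there is a symmetric equation with $m=r=1$ and $\rho(\mathscr L^{-1}\Pi)\le\gamma$, depending only on $s$, $\gamma$ and $\varepsilon$, for which all spaces built in rounds of sizes $s_1,\dots,s_k$ satisfy $\operatorname{err}(\mathcal V_k)\ge1/T_s(1/\gamma)-\varepsilon$.*
2. *For every symmetric equation with $\rho(\mathscr L^{-1}\Pi)\le\gamma$, there are spaces built in such rounds with $\operatorname{err}(\mathcal V_k)\le1/T_s(1/\gamma)$.*

*Proof.* Lemma 2.4 and induction give $\mathcal V_j\subseteq\mathcal S_{s_1+\dots+s_j}$. The first claim then follows from Theorem 3.5.

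For the second claim, apply the inclusion in Proposition 2.5 with $B$ replaced by a basis of $\mathcal F_l^+$. This gives $\mathcal F_{l+t}\subseteq\mathcal S_t(\mathcal F_l^+)$. We may thus take $\mathcal V_j=\mathcal F_{s_1+\dots+s_j}$ and use the error bound of Proposition 2.5. ∎

In particular, the Chebyshev-accelerated fixed-point iteration has the best worst-case error among all methods with the same number of rounds of size one. The theorem does not bound the cost of a round.

### 4.2 Contrast with the linear case

For $\Pi=0$, a shifted solve with the Galerkin residual of a rational Krylov space stays within the span of the shifted solves with $B$ [7, Section 5.2]. No fixed shift size restores this property for (1.1).

In the next two corollaries we use the data (3.3)–(3.4), with $q$ so large that $\rho(\mathscr L^{-1}\Pi)<1$ and $c^TXc>0$.

**Corollary 4.3.** *Let $\mathcal R$ be the Galerkin residual in $\mathcal S_s$. Then $\operatorname{Range}((A-\sigma I)^{-1}\mathcal R)\not\subseteq\mathcal S_s$ for every $\sigma>0$.*

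*Proof.* We use an argument from [7, Section 5.2]. Let $V$ be an orthonormal basis of $\mathcal S_s$. If the inclusion held, symmetry of $\mathcal R$ would give $\mathcal R=(A-\sigma I)VZV^T(A-\sigma I)$ for some $Z$. Since $V^T\mathcal RV=0$ and $V^T(A-\sigma I)V\prec0$, we would get $Z=0$. Then $X$ would be supported on $\mathcal S_s$, contrary to $c^TXc>0$. ∎

There is a similar contrast in model reduction. A nonzero stable linear system always has a model of order one that is closer to it in $\mathcal H_2$ than the zero system. Consider instead the bilinear system $\Sigma$ with coefficients $A$, $N$, input vector $b$ and output vector $c$. Its squared $\mathcal H_2$-norm is $c^TXc>0$, by the Gramian formula [21, Theorem 6].

**Corollary 4.4.** *Let $\hat\Sigma=(\hat A,\hat N,\hat b,\hat c)$ be a real bilinear system of order at most $s$, with $\hat A$ stable and with the associated spectral radius less than one. Then*
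$$
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2=\|\Sigma\|_{\mathcal H_2}^2+\|\hat\Sigma\|_{\mathcal H_2}^2 .
$$

*Proof.* The Gramian of the error system is a Neumann series of positive semidefinite terms. It converges because its diagonal blocks do. Let $Y_j$ be the upper right block of the $j$th term. The cross term in the squared norm is $-2\sum_jc^TY_j\hat c$.

For small $\epsilon$, the matrix $\sum_j\epsilon^jY_j$ solves (1.3) with the admissible shift $(\hat A^T,\epsilon\hat N^T)$ and $C=b\hat b^T$. The spaces $\mathcal S_j$ are nested by Lemma 2.4, so Lemma 3.3 gives $c^TY_j=0$ for all $j$. ∎

## 5 The order of a worst-case equation

The equations of Section 3 have order exponential in $s$. We now show that this is necessary, by finding the smallest order at which $\mathcal S_s$ can fail to contain $\mathcal F_{s+1}$. Here $m$ and $r$ are arbitrary, and symmetry is not assumed until Corollary 5.3.

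**Lemma 5.1.** *Let $c\perp\mathcal S_s$, $b\in\operatorname{Range}B$ and $i_1,\dots,i_s\in\{1,\dots,m\}$. Then*
$$
f(z_0,\dots,z_s):=c^TR(z_s)N_{i_s}R(z_{s-1})\cdots N_{i_1}R(z_0)b,\qquad z_0,\dots,z_s>0, \tag{5.1}
$$
*vanishes whenever two of its arguments coincide.*

*Proof.* Suppose that $z_j=z_k$ with $j<k$. Let $\pi:\{0,\dots,s\}\to\{1,\dots,s\}$ be a map whose only coincidence is $\pi(j)=\pi(k)$, and define $\zeta_{\pi(l)}:=z_l$. In (1.3) choose
$$
\hat A=-\operatorname{diag}(\zeta_1,\dots,\zeta_s),\qquad \hat N_i=\sum_{l:\,i_l=i}\epsilon_l\,e_{\pi(l-1)}e_{\pi(l)}^T,\qquad C=b\,e_{\pi(0)}^T .
$$
This shift is admissible for small $\epsilon_1,\dots,\epsilon_s$, so $c^TYe_{\pi(s)}=0$.

Expand $Y$ as in the proof of Lemma 2.6. The coefficient of $\epsilon_1\cdots\epsilon_s$ is a sum over the walks from $\pi(0)$ to $\pi(s)$ that use each of the arcs $\pi(l-1)\to\pi(l)$, $l=1,\dots,s$, exactly once. Only the vertex $\pi(j)$ can have two outgoing arcs, namely arcs $j+1$ and $k+1$. A walk that takes arc $k+1$ never returns to this vertex, so arc $j+1$ must be taken first. The only such walk thus uses the arcs in the order $1,\dots,s$, and the coefficient is $f(z_0,\dots,z_s)$. ∎

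**Theorem 5.2.** *If $n<(s+1)2^s$, then $\mathcal F_{s+1}\subseteq\mathcal S_s$. For $n=(s+1)2^s$ the inclusion fails for some equation with $m=r=1$ and a non-symmetric $N$.*

*Proof.* Suppose that $c\perp\mathcal S_s$ but $c\not\perp\mathcal F_{s+1}$. Since $c\perp\mathcal F_s$, some function (5.1) is not identically zero. It is rational, so we can choose $t_0,\dots,t_s>0$ such that $f$ is nonzero at every permutation of $(t_0,\dots,t_s)$. These numbers are distinct by Lemma 5.1.

For $S=\{l_1<\dots<l_k\}\subseteq\{1,\dots,s\}$, with complement $\{l_{k+1}<\dots<l_s\}$, define
$$
b_S:=N_{i_k}R(t_{l_k})\cdots N_{i_1}R(t_{l_1})b,\qquad
c_S^T:=c^TR(t_{l_s})N_{i_s}\cdots R(t_{l_{k+1}})N_{i_{k+1}} .
$$
We examine the functions $g_{S'S}(z):=c_{S'}^TR(z)b_S$.

- If $|S|<|S'|$, the product has fewer than $s$ factors $N_i$. Hence $g_{S'S}=0$, because $c\perp\mathcal F_s$.
- If $|S|=|S'|$ and $S\ne S'$, then $S$ meets the complement of $S'$. Thus $g_{S'S}(z)$ is a value of $f$ with a repeated argument, and $g_{S'S}=0$.
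- The strictly proper function $g_{SS}$ vanishes at $t_1,\dots,t_s$ but not at $t_0$. In lowest terms, its denominator has degree at least $s+1$. By Kronecker's theorem, this degree is the rank of the Hankel matrix $[c_S^TA^{j+j'}b_S]_{j,j'=0}^{n-1}$.

Form the matrix with entries $c_{S'}^TA^{j'}A^{j}b_S$, with rows indexed by $(S',j')$ and columns by $(S,j)$, where $0\le j,j'<n$. It factors through $\mathbb R^n$, so its rank is at most $n$. If the subsets are ordered by cardinality, it is block triangular with $2^s$ diagonal blocks, each of rank at least $s+1$. Hence $n\ge(s+1)2^s$.

For the second claim, take the construction of Section 3.1 and keep only the component $\mathcal E$, of dimension $(s+1)2^s$, in $A$, $H_1$ and $H_2$. Set $N:=H_1H_2^T$, $b:=H_1e_\emptyset$ and $c:=H_2e_{[d]}$. Since $N$ raises the degree and $A$ preserves it, $\rho(\mathscr L^{-1}\Pi)=0$. By the first line of (3.5), the product in (2.2) equals
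$$
e_{[d]}^T\big(x(z_k)\wedge\dots\wedge x(z_0)\big).
$$
This is zero for $k\ne s$. For $k=s$ it is a nonzero multiple of the Cauchy determinant $\det[1/(z_j+a_i)]$, which vanishes exactly when two of the $z_j$ coincide. Thus $c\not\perp\mathcal F_{s+1}$, while $c\perp\mathcal S_s$ by Lemma 2.6. ∎

Together with Proposition 2.5, this gives the following.

**Corollary 5.3.** *Let $0<\gamma<1$. A symmetric equation with $\rho(\mathscr L^{-1}\Pi)\le\gamma$ and $n<(s+1)2^s$ satisfies $\operatorname{err}(\mathcal S_s)\le1/T_{s+1}(1/\gamma)$. Hence the smallest order at which the supremum in Theorem 3.5 is approached lies between $(s+1)2^s$ and $(5s+1)2^s$.*

## 6 Examples

We used a large condition number to obtain the exact constant. The following two examples, both evaluated in closed form, show that large errors also occur without it.

### 6.1 Scalar shifts in order four

Let $\kappa>1$, $0<\gamma<1$ and $\theta:=2\sqrt\kappa/(1+\kappa)$. Consider
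$$
A=-\operatorname{diag}(1,\kappa,\kappa,1),\quad
N=\sqrt{2\gamma\sqrt\kappa}\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\quad
b=\begin{pmatrix}1\\0\\\kappa^{1/4}\\0\end{pmatrix},\quad
c=\begin{pmatrix}0\\\kappa^{1/4}\\0\\-1\end{pmatrix}.
$$
The two diagonal blocks of $A-\sigma I-\mu N$ have equal determinants and equal off-diagonal entries. Their inverses therefore have equal off-diagonal entries, which gives
$$
c^T(A-\sigma I-\mu N)^{-1}b=0
$$
whenever the inverse exists. Thus $c\perp\mathcal S_1$.

The operator $\mathcal G^2$ multiplies the entry $(i,j)$ by $\gamma^2$ if $A_{ii}=A_{jj}$, and by $\gamma^2\theta^2$ otherwise. Hence $\rho(\mathcal G)=\gamma$, and summing the Neumann series gives
$$
b^TXb=c^TX_cc=\frac1{1-\gamma^2}+\frac\theta{1-\gamma^2\theta^2},\qquad
c^TXc=\frac\gamma{1-\gamma^2}-\frac{\gamma\theta^2}{1-\gamma^2\theta^2}.
$$
By Lemma 2.2,
$$
\operatorname{err}(\mathcal S_1)\ge\gamma\,\frac{1-\theta}{1-\gamma^2\theta}.
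$$
For $\kappa=9$ and $\gamma=0.9$, every space spanned by vectors (1.2) leaves a relative error above $0.7$. For each fixed $\kappa>1$ the bound tends to $1$ as $\gamma\to1$. As $\kappa\to\infty$ it tends to the worst-case value $\gamma$. By Corollary 5.3, four is the smallest order at which this value can be approached.

### 6.2 A perfectly conditioned Lyapunov operator

For general $s$ we can take $A=-I/2$, at the price of more bilinear terms and a higher Chebyshev degree. Let $d:=m:=s^2+1$, and use the exterior algebra $\Lambda$ of $\mathbb R^d$ as the state space. Take $\alpha_1,\dots,\alpha_d$ from $\Omega_d(\gamma)$. Let $\Gamma$ act on $\Lambda^k$ as $\nu_k$, where $\nu_0=0$ and $\nu_k^2=\alpha_k/\sqrt{k(d-k+1)}$. Set
$$
A=-\tfrac12I,\qquad N_i=\Gamma W_i+W_i^T\Gamma,\qquad b=e_\emptyset,\qquad c=e_{[d]} .
$$

For a real admissible shift of size $s$, the $s^2$ vectors $((\hat N_i)_{jl})_{i=1}^d$ span a proper subspace $\mathcal X$ of $\mathbb R^d$. The operator in (1.3) preserves the space of matrices with columns in $\Lambda(\mathcal X)$, and hence so does its inverse. Thus $c^TY=0$. By rationality this extends to complex shifts, so $c\perp\mathcal S_s$.

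Here $\mathcal G=\Pi$, and each $N_ie_S$ is a multiple of one basis vector. The projectors $I_k$ onto $\Lambda^k$ therefore satisfy
$$
\Pi(I_k)=(k+1)\nu_{k+1}^2I_{k+1}+(d-k+1)\nu_k^2I_{k-1}.
$$
In the basis $\binom dk^{-1/2}I_k$ this is the matrix $\Omega_d(\gamma)$. As in Step 2 of Lemma 3.4, it follows that $\rho(\mathcal G)=\gamma$. Since $bb^T=I_0$ and $cc^T=I_d$, Lemmas 2.2 and 3.1 yield
$$
\operatorname{err}(\mathcal S_s)\ge\frac1{T_{s^2+1}(1/\gamma)} .
$$
For fixed $s$, this bound also tends to $1$ as $\gamma\to1$.

## 7 Conclusions and outlooks

For symmetric equations with spectral radius at most $\gamma$ and unrestricted condition number, the guarantee available from shifted solves is $1/T_s(1/\gamma)$. It depends on the method only through the total shift size $s$, summed over the rounds. In particular, no rule for choosing $\sigma$ and $\mu$ turns (1.2) into a method that converges for all symmetric equations. Within the class considered here, a method must keep updating its right-hand sides, as the iterations in [7] do, or let the size of its shifts grow, as BIRKA does. These are worst-case statements, and the vectors (1.2) may still be effective for particular problems.

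Two questions are not settled here. The first is the exact worst-case error under a bound on the condition number of $A$. The second is the smallest $s$ for which $\mathcal S_s$ contains the range of $X$ for every equation of order $n$. Our examples show that this $s$ grows at least like $\log n$, but Theorem 5.2 controls only the first term of the Neumann series that $\mathcal S_s$ can miss. The full question is closely related to the size of branching programs for matrix identities, a problem raised by Bogdanov and Wee [6].
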